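# MACROSCOPIC KINK SETS AT THE CRITICAL POINTS NEAR A NOISY RELU TEACHER

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study least-squares fitting of $x\mapsto F(W^{\mathsf T}x)$ over $W\in\mathbb R^{d\times K}$, where $K$ is fixed and $F$ is a fixed continuous piecewise affine function that is not affine. This covers the first layer of a ReLU network of any depth. The $n$ inputs come from a Gaussian mixture, and the labels come from a teacher $W_*$ with independent symmetric sub-Gaussian noise of any fixed positive variance. At a deterministic parameter no sample lies on a kink, and the Hessian is a gated covariance matrix. We prove that this description fails at every critical point near the teacher. If $Cd\le n\le e^{cd}$, then with probability at least $1-Ce^{-cd}$, in a ball of fixed radius around $W_*$, every critical point has between $cd$ and $Cd$ samples exactly on kinks, and the infimum of the gradient norm is of order $d/n$. Hence the Hessian exists at no local minimum in the ball, and gradient descent with a constant step, however small, converges to no point of the ball. For one-hidden-layer networks whose activation is smoothed at a scale $\varsigma\le cd/n$, the Hessian at every critical point in the ball has at least $cd$ eigenvalues of modulus at least $cd/(n\varsigma)$.

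Mathematics Subject Classification (2020). Primary 60B20; Secondary 62J02, 49J52.

Keywords. Random matrices; rectified linear unit; nonsmooth empirical risk; critical points; Gaussian mixtures; first moment method.

## 1. Introduction

When a loss depends on finitely many projections of the data, its empirical Hessian is built from weighted sample covariance matrices. Ben Arous, Gheissari, Huang and Jagannath [3] determined the bulk and the outliers of these matrices for Gaussian mixtures, at parameters independent of the sample. Petkov [14] extended the outlier theory to weights that vanish with positive probability, and thereby to the gate of a rectified linear unit (ReLU). His identification of the gated matrix with a Hessian uses that, at a fixed parameter, no sample lies on the kink. Data-dependent parameters and the Hessian at a kink are left open there.

Hessians are studied largely in order to describe minima, so one needs to know whether the kink is still exceptional at a minimum. For smooth losses there is a detailed theory of empirical critical points and their Hessians [11, 9, 2, 12, 10], and of the Hessian after finitely many gradient steps [13]. For a ReLU with noiseless labels, the teacher is a differentiable minimizer and gradient descent converges to it [16].

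We show that any fixed amount of symmetric label noise changes the answer. Near the teacher, every critical point has order $d$ samples exactly on kinks, with constants that do not deteriorate as $n/d$ grows. If the activation is smoothed, these samples make a positive fraction of the Hessian spectrum diverge as the smoothing is removed. This mass at infinity is absent at every deterministic parameter near the teacher.

Minimizers on kinks are classical for convex piecewise linear losses [7]. Laurent and von Brecht [8] showed that ReLU networks with hinge loss have only flat or nondifferentiable local minima, and Franz, Sclocchi and Urbani [6] counted the contacts of a piecewise linear perceptron by methods of statistical physics. These losses have no curvature between their kinks. In our setting, each piece near the teacher is a strongly convex quadratic that might contain its own minimizer, and the kinks have both signs. Samples on kinks and nonvanishing gradients have been observed numerically after training [19, 20]. Wang, Díaz and Jiang [18] use Kac–Rice formulas in showing that a benign nonsmooth population landscape need not transfer to the sample. We know of no earlier result that excludes differentiable critical points in the present setting.

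The argument has three parts. First, we bound the expected number of approximately stationary gate patterns, conditioning on low-dimensional marks as in [9, 2]. The exponential rate of this bound is essentially zero, so it excludes nothing by itself. It does show that the samples near the kinks of such a pattern would look like samples at a deterministic parameter (Proposition 5.1). Second, we show that this is self-contradictory. It forces a smoothed version of the gradient to be small on a set whose volume exceeds its expectation by an exponential factor (Proposition 6.4). Third, randomized rounding [15] turns a critical point with few kinks into an approximately stationary gate pattern. The first two parts follow the logic of planting arguments for random constraint satisfaction [1, 5]. The smoothed field and the sign computation in Lemma 6.2 are what make that logic work here.

*Scope.* The results concern a fixed neighbourhood of the teacher, squared loss, a fixed number $K$ of projections, and $n/d$ above a constant that depends on the model and on the noise. In a deep network, the biases and the upper layers are held at their teacher values. We determine orders of magnitude. The limiting fraction of kinks, misspecified models and growing width are not treated.

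## 2. Model and main theorem

Fix $K,k\in\mathbb N$ and class probabilities $\pi_1,\dots,\pi_k$. Let $F:\mathbb R^K\to\mathbb R$ be continuous, and affine on each chamber of a finite hyperplane arrangement $\mathcal A$. Let $\Sigma$ be the set where $F$ is not differentiable, and $\mathcal V$ the finite set of its gradients. We assume that $F$ is not affine and that $\mathcal V$ spans $\mathbb R^K$. The second assumption costs nothing, since otherwise $F$ factors through a projection and $K$ can be reduced.

For each large $d$, let $W_*\in\mathbb R^{d\times K}$ have rank $K$, let $\mu_1,\dots,\mu_k\in\mathbb R^d$, and assume that the Gram matrix of $[W_*,\mu_1,\dots,\mu_k]$ does not depend on $d$. For $i\le n$, sample independently

$$x_i\sim\sum_{j=1}^k\pi_jN(\mu_j,I_d),\qquad y_i=F(W_*^{\mathsf T}x_i)+\varepsilon_i. \tag{2.1}$$

The $\varepsilon_i$ are independent of the inputs and have a fixed symmetric sub-Gaussian law of positive variance. Put

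$$z_i(W)=W^{\mathsf T}x_i,\qquad r_i(W)=y_i-F(z_i(W)),\qquad L(W)=\frac1{2n}\sum_{i=1}^nr_i(W)^2 .$$

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. For $\mathbf v=(v_i)_{i\le n}\in(\mathbb R^K)^n$ define

$$\Gamma(W,\mathbf v)=-\sum_{i=1}^n r_i(W)\,x_iv_i^{\mathsf T}. \tag{2.2}$$

Suppose that $v_i=\nabla F(z_i(W))$ whenever $z_i(W)\notin\Sigma$. If all $v_i\in\mathcal V$, we call $n^{-1}\Gamma(W,\mathbf v)$ a *one-sided gradient*. If $\Gamma(W,\mathbf v)=0$ for some such $\mathbf v$ with all $v_i\in\operatorname{conv}\mathcal V$, we call $W$ *critical*. By Clarke's sum and chain rules, this includes all Clarke stationary points, and so all local minima.

A one-hidden-layer network corresponds to

$$F(z)=\sum_{j=1}^Ka_j\,\sigma(z_j-b_j),\qquad \sigma(u)=\max(u,0),\qquad a_j\ne0 . \tag{2.3}$$

In this case fix a continuous even probability density $\psi$, supported in $[-1,1]$ and nonincreasing on $[0,1]$. Let $L_\varsigma$ be the $C^2$ loss obtained, with the same labels, by replacing $\sigma$ with its convolution with $\varsigma^{-1}\psi(\cdot/\varsigma)$.

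**Theorem 2.1** (Kink theorem)**.** *There are constants $c,C,r_0>0$, depending only on the fixed data above, with the following property. Let $Cd\le n\le e^{cd}$ and $\mathcal O=\{W:|W-W_*|<r_0\}$. With probability at least $1-Ce^{-cd}$, all of the following hold.*

(1) *Every one-sided gradient at a point of $\mathcal O$ has norm at least $cd/n$, and*

$$c\,\frac dn\le\inf\{|\nabla L(W)|:W\in\mathcal O,\ L\text{ is differentiable at }W\}\le C\,\frac dn . \tag{2.4}$$

(2) *$L$ has a local minimum in $\mathcal O$, and is differentiable at none of its local minima in $\mathcal O$. Every critical point $W\in\mathcal O$ satisfies*

$$cd\le\#\{i:W^{\mathsf T}x_i\in\Sigma\}\le Cd . \tag{2.5}$$

(3) *No sequence $W_{m+1}=W_m-\alpha_mg_m$, with $g_m$ a one-sided gradient at $W_m$ and $\inf_m\alpha_m>0$, converges to a point of $\mathcal O$.*

(4) *Suppose that $F$ has the form* (2.3)*. For every $0<\varsigma\le cd/n$, the loss $L_\varsigma$ has a local minimum in $\mathcal O$. At every $W\in\mathcal O$ with $\nabla L_\varsigma(W)=0$, the Hessian $\nabla^2L_\varsigma(W)$ has at least $cd$ eigenvalues of modulus at least $cd/(n\varsigma)$.*

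Sections 3–4 contain preliminary estimates, and Sections 5–6 exclude approximately stationary gate patterns. Sections 7–8 deduce the four assertions.

*Conventions.* Put

$$s=d/n,\qquad \Delta=W-W_*,\qquad t(z)=\operatorname{dist}(z,\Sigma),\qquad \kappa_i=1+|\varepsilon_i| .$$

Let $v(z)=\nabla F(z)$ off $\Sigma$ and $v(z)=0$ on $\Sigma$. Write $z_i^*=z_i(W_*)$ and $v_i^*=v(z_i^*)$. We drop the index $i$ for a generic sample. The volume of a ball of radius $r$ in $\mathbb R^{d\times K}$ is $\mathsf V(r)$.

Unnumbered constants depend only on the model and may change from line to line. We take $s$ and $d^{-1}\log n$ small enough, and call an event *likely* if its probability is at least $1-Ce^{-cd}$. All parameters lie in a fixed ball around $W_*$ on which their singular values are bounded above and below. Standard sub-Gaussian estimates are used as in [17].

Multiplying $F$ and the noise by a constant, and making a fixed linear change of variables in $\mathbb R^K$, we may assume in Sections 3–7 that

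$$\mathbb E\varepsilon^2=1,\qquad \mathbb E[v^*v^{*\mathsf T}]=I_K . \tag{2.6}$$

These changes distort norms and distances by bounded factors. The local minima that we construct lie within $C\sqrt s$ of $W_*$, so the distortion of $\mathcal O$ is harmless.

Define a symmetric operator $H$ on $\mathbb R^{d\times K}$ by

$$\langle U,HU\rangle=\mathbb E(v^*\cdot U^{\mathsf T}x)^2=\sum_{v\in\mathcal V}\mathbb E\big[(x\cdot Uv)^2;\ v^*=v\big].$$

Each event $\{v^*=v\}$ has a fixed positive probability, and $x\cdot u$ has density at most one for a unit vector $u$. Hence $h_0\preceq H\preceq C$ for some $h_0>0$. By (2.6), $H$ is the identity on matrices whose columns are orthogonal to those of $W_*$ and to the means. Thus $H-I$ has bounded rank and $c\le\det H\le C$. Put $C_0=1+1/h_0$.

For fixed $W$, the superscripts $\parallel$ and $\perp$ denote the projections onto the span of the columns of $[W,W_*,\mu_1,\dots,\mu_k]$ and onto its complement. The *marks* $(x_i^\parallel,\varepsilon_i)$ determine $z_i$, $z_i^*$ and $r_i$. The $x_i^\perp$ are standard Gaussian vectors independent of the marks.

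## 3. Samples near a kink

Let $X$ have rows $x_i^{\mathsf T}$. For $E\subset[n]$, let $X_E$ be the corresponding submatrix and put

$$N(E)=\|X_E\|^2+\sum_{i\in E}\kappa_i^2 .$$

The function $N$ is monotone and subadditive, and $N(E)\ge|E|$.

**Lemma 3.1** (Slab moments)**.** *Fix $W$, a unit vector $u$ and $\lambda>0$. Put $\theta=1+t(z)/(\lambda\kappa)$ and $\zeta=(u\cdot x)^2+\kappa^2$. For some $c_0>0$,*

$$\mathbb Ee^{c_0\zeta}\le C,\qquad \mathbb E\big[e^{c_0\zeta}\theta^{-3/2}\big]\le C\lambda . \tag{3.1}$$

*Proof.* The first bound is sub-Gaussianity. For the second, it suffices to replace $\Sigma$ by one hyperplane of $\mathcal A$. Given the class, the distance from $z$ to that hyperplane is at least $c|g-g_0|$, where $g$ is a standard Gaussian coordinate of the centred input and $g_0$ is a constant. For small $c_0$, the conditional expectation of $e^{c_0(u\cdot x)^2}$ given $g$ is at most $Ce^{g^2/4}$, which the Gaussian density absorbs. Finally,

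$$\int_{\mathbb R}\Big(1+\frac{c|g-g_0|}{\lambda\kappa}\Big)^{-3/2}dg\le C\lambda\kappa,\qquad \mathbb E[\kappa e^{c_0\kappa^2}]<\infty .\qquad\square$$

In particular $\mathbb P\{t(z)\le\lambda\kappa\}\le C\lambda$. If i.i.d. variables $\xi_i$ satisfy $\mathbb E|\xi|^m\le C^mm!\,\lambda$ for all $m\ge1$, Bernstein's inequality gives

$$\mathbb P\Big\{\Big|\sum_i(\xi_i-\mathbb E\xi)\Big|\ge y\Big\}\le2\exp\Big(-c\min\Big\{y,\frac{y^2}{n\lambda}\Big\}\Big). \tag{3.2}$$

By (3.1), this applies whenever $|\xi|\le C\zeta\theta^{-3/2}$.

Define the *crossing set*

$$\mathcal C_\lambda(W,U)=\{i:t(z_i(W))\le\lambda\kappa_i+|U^{\mathsf T}x_i|\}.$$

If $i\notin\mathcal C_\lambda(W,U)$, then $F$ is affine on an open ball that contains the closed balls of radius $\lambda\kappa_i$ around both $z_i(W)$ and $z_i(W+U)$.

**Lemma 3.2** (Crossing sets)**.** *Fix $W$ and $\lambda\ge s$.*

(i) *Let $y\ge d$. With probability at least $1-Ce^{-y}$, we have $N(\mathcal C_\lambda(W,U))\le C(n\lambda+y)$ for all $|U|\le\lambda$.*

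(ii) *Let $s/\lambda\le\eta\le1$. With probability at least $1-Ce^{-d}$, for all $|U|\le\eta^2\lambda$,*

$$N\big(\{i\in\mathcal C_\lambda(W,U):|U^{\mathsf T}x_i|>\eta\lambda\}\big)\le C\eta n\lambda .$$

*Proof.* Fix $A\ge1$. Since $(\zeta-A\theta^{1/2})_+^m\le A^{-3}\zeta^{m+3}\theta^{-3/2}$, inequality (3.2) applies to $(\zeta-A\theta^{1/2})_+$ with $\lambda/A$ in place of $\lambda$. Take a $1/4$-net of the unit sphere with at most $9^d$ points. With probability at least $1-Ce^{-y}$, every $u$ in the net satisfies

$$\sum_i\zeta_i\theta_i^{-3/2}\le C(n\lambda+y),\qquad\sum_i(\zeta_i-A\theta_i^{1/2})_+\le C(n\lambda/A+y).$$

The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on the net. Therefore

$$\sum_i\theta_i^{-3/2}+\Big\|\sum_i\theta_i^{-3/2}x_ix_i^{\mathsf T}\Big\|\le C(n\lambda+y), \tag{3.3}$$

$$N(E)\le C\Big(A\sum_{i\in E}\theta_i^{1/2}+\frac{n\lambda}A+y\Big)\quad\text{for every }E\subset[n]. \tag{3.4}$$

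On the crossing set, $\theta_i\le2+|U^{\mathsf T}x_i|/\lambda$, so $\theta_i^{1/2}\le\theta_i^{-3/2}(8+2|U^{\mathsf T}x_i|^2/\lambda^2)$. Now (3.3) and (3.4) with $A=1$ give (i).

On the set $E$ in (ii), $\theta_i\le3|U^{\mathsf T}x_i|/(\eta\lambda)$. Taking $y=d$ in (3.3) gives $\sum_E\theta_i^{1/2}\le C\eta^2n\lambda$. Apply (3.4) with $A=1/\eta$. □

## 4. Localization

Put $v_{\max}=\max_{v\in\mathcal V}|v|+\sqrt K$. A pair $(W,\mathbf v)$ is *$a$-admissible* if $|v_i|\le v_{\max}$ for all $i$, and $v_i=v(z_i(W))$ whenever $t(z_i(W))>a$. Split $\Gamma=D-\Xi$, where

$$D(W,\mathbf v)=\sum_i\big(F(z_i(W))-F(z_i^*)\big)x_iv_i^{\mathsf T},\qquad\Xi(\mathbf v)=\sum_i\varepsilon_ix_iv_i^{\mathsf T}.$$

The *near samples* of $W$ are those with index in

$$I_W=\{i:t(z_i(W))\le s^{1/4}\kappa_i\}.$$

**Lemma 4.1.** *There are constants $r_0,C_1>0$ and a likely event $\Omega$ on which the following hold, with $\mathcal U=\{W:|\Delta|\le2C_1\sqrt s\}$.*

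(a) *$\max_i|x_i|^2\le2d$, $N([n])\le Cn$, and $N(E)\le C(d+|E|\log(1/s))$ for all $E$.*

(b) *Let $(W,\mathbf v)$ be $s$-admissible with $|\Delta|\le r_0$. If $|\Gamma(W,\mathbf v)|\le d$, then $|\Delta|\le C_1\sqrt s$. If $|\Delta|=r_0$, then $\langle\Gamma(W,\mathbf v),\Delta\rangle\ge cn$.*

(c) *If $W,W'\in\mathcal U$ and $(W,\mathbf v)$ is $s$-admissible, then $|D(W,\mathbf v)-nH\Delta|\le Cd$ and*

$$|\Gamma(W',\mathbf v)-\Gamma(W,\mathbf v)-nH(W'-W)|\le Cn\sqrt s\,|W'-W| .$$

(d) *In the setting of* (c)*, both $\sum_{i\notin I_{W'}}r_i(W')^2v_iv_i^{\mathsf T}$ and $\sum_{i\notin I_{W'}}\varepsilon_i^2v_iv_i^{\mathsf T}$ are at least $(1-Cs^{1/4})nI_K$.*

*Proof.* The first two bounds in (a) are standard. For the third, take $A=C\log(1/s)$, so that $\mathbb Ee^{c_0(\zeta-A)_+}\le1+s$. It is then likely that $\sum_i(\zeta_i-A)_+\le Cd$ on the whole net, and we conclude as in (3.4).

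The empirical version $\sum_iv_i^*v_i^{*\mathsf T}\otimes x_ix_i^{\mathsf T}$ of $nH$ is likely within $C\sqrt{nd}$ of $nH$ in operator norm. Fix a small $\lambda\ge\sqrt s$ and apply Lemma 3.2(i) at $W_*$ with $y=d$. Let $W,W',W''$ be within $\lambda$ of $W_*$, with $(W,\mathbf v)$ $s$-admissible, and let $E$ be the union of their three crossing sets from $W_*$. Off $E$ we have $v_i=v_i^*$ and $F(z_i(W'))-F(z_i(W''))=v_i^*\cdot(W'-W'')^{\mathsf T}x_i$. Since $\|X_E\|^2\le Cn\lambda$,

$$|D(W',\mathbf v)-D(W'',\mathbf v)-nH(W'-W'')|\le Cn\lambda|W'-W''| . \tag{4.1}$$

We next show that, likely and for all these pairs,

$$|\Xi(\mathbf v)|\le C\sqrt{nd}\,\big(1+\sqrt{\lambda\log(1/s)}\big). \tag{4.2}$$

The function $v$ is constant on each face of $\mathcal A$. So, given $X$, the sequence $(v(z_i(W)))_i$ is determined by a face of an arrangement of at most $Cn$ hyperplanes in dimension $Kd$. It takes at most $(C/s)^{Kd}$ values. For a linear map $\Lambda:\mathbb R^n\to\mathbb R^{Kd}$ and $y\ge d$, we have $|\Lambda\varepsilon|\le C\|\Lambda\|\sqrt y$ with probability at least $1-e^{-y}$. A union bound gives

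$$|\Xi(\mathbf v^*)|\le C\sqrt{nd},\qquad\Big|\sum_i\varepsilon_ix_i\big(v(z_i(W))-v_i^*\big)^{\mathsf T}\Big|\le C\sqrt{n\lambda\,d\log(1/s)},$$

because the second sum is supported on a crossing set.

The samples with $v_i\ne v(z_i(W))$ lie in boundedly many slabs of $\mathbb R^d$, each of probability at most $Cs$. Slabs have VC dimension $O(d)$. By the relative Vapnik–Chervonenkis inequality [4, Theorem 5.1], it is likely that every slab $S$ contains at most $2n\mathbb P\{x\in S\}+Cd\log(1/s)$ samples. By (a), these samples contribute at most $Cd\log^2(1/s)\le C\sqrt{nd}$. This proves (4.2).

Take $W'=W$, $W''=W_*$ and $\lambda=r_0$, with $r_0$ so small that $Cr_0\le h_0/2$ in (4.1). Together with (4.2), this proves the second assertion of (b). It also shows that $|\Gamma|\le d$ implies $|\Delta|\le s^{1/3}$. Repeating the argument with $\lambda=s^{1/3}$ gives $|\Delta|\le C_1\sqrt s$. The choice $\lambda=2C_1\sqrt s$ in (4.1) gives (c).

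For (d), let $E$ be the union of the crossing sets of $W$ and $W'$ from $W_*$ at scale $s^{1/4}$. Then $I_{W'}\subset E$, $v_i=v_i^*$ off $E$, and $N(E)\le Cns^{1/4}$. By (2.6), it is likely that $\|\sum_i\varepsilon_i^2v_i^*v_i^{*\mathsf T}-nI_K\|\le C\sqrt{nd}$. Finally $\sum_i(r_i(W')-\varepsilon_i)^2\le Cd$, so $\sum_i|r_i(W')^2-\varepsilon_i^2|\le C\sqrt{nd}$. □

On $\Omega$, for every $W$,

$$N\big(\mathcal C_\lambda(W,U)\setminus I_W\big)\le Cd\qquad\text{whenever }|U|\le\lambda\le s^{9/10}. \tag{4.3}$$

Indeed, each index in this set has $|U^{\mathsf T}x_i|\ge s^{1/4}/2$. There are at most $Cn\lambda^2s^{-1/2}\le Cds^{3/10}$ such indices, and (a) applies.

## 5. Transfer from fixed to stationary parameters

Let $\mathcal V_i$ consist of $\mathcal V$ and the points of the lattice $\kappa_i^{-1}\mathbb Z^K$ of norm at most $v_{\max}$. Then $|\mathcal V_i|\le C\kappa_i^K$. A *$(\beta,B)$-pattern* is a $\beta s$-admissible pair $(W_0,\mathbf v)$ such that

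$$|W_0-W_*|\le C_1\sqrt s,\qquad v_i\in\mathcal V_i\ \text{ for all }i,\qquad|\Gamma(W_0,\mathbf v)|\le B\beta d .$$

An event is *local at $W$* if it is determined by $I_W$ and $(x_i,\varepsilon_i)_{i\in I_W}$.

**Proposition 5.1** (Transfer)**.** *Let $1/d\le\beta\le1$ and $B>0$. Let $(\mathcal B_W)_{W\in\mathcal U}$ be a jointly measurable family of events, with $\mathcal B_W$ local at $W$. Consider the event that $\Omega$ holds and, for some $(\beta,B)$-pattern $(W_0,\mathbf v)$, the event $\mathcal B_W$ occurs for all $W$ with $|H(W-W_0)|\le\beta s$. Its probability is at most*

$$n^C\,e^{Cd(B+\beta+s^{1/8})}\,\sup_{W\in\mathcal U}\mathbb P(\mathcal B_W)^{1/2}. \tag{5.1}$$

*Proof.* Put $\rho=\beta s$ and $b=(1+B+C\sqrt s)\beta d$. For a constant $A_0$, define

$$\omega(z,v)=\exp\Big(A_0\Big(1+\frac{t(z)}\rho\Big)^{-2}-\frac{t(z)}\rho\,\mathbf 1_{\{v\ne v(z)\}}\Big).$$

Let $\mathcal G_{W,\mathbf v}$ be the event $\sum_{i\notin I_W}r_i(W)^2v_iv_i^{\mathsf T}\succeq(1-Cs^{1/4})nI_K$, with the constant of Lemma 4.1(d). We apply Markov's inequality to

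$$\mathcal Z=\int_{\mathcal U}\ \sum_{\mathbf v\in\prod_i\mathcal V_i}\ \prod_i\omega(z_i(W),v_i)\ \mathbf 1_{\{|\Gamma(W,\mathbf v)|\le b\}}\mathbf 1_{\mathcal G_{W,\mathbf v}}\mathbf 1_{\mathcal B_W}\,dW .$$

*Step 1: a pattern makes $\mathcal Z$ large.* Suppose that the event in the statement occurs. Let $U$ be uniform on $\{|HU|\le\rho\}$ and put $W=W_0+U$. By Lemma 4.1(c),(d), all three indicators equal one at $(W,\mathbf v)$.

Fix $i$ and put $\tau=t(z_i(W_0))/\rho$ and $\xi=|U^{\mathsf T}x_i|/\rho$. Since $|x_i|^2\le2d$, we have $\mathbb E_U\xi^4\le C$. Also $t(z_i(W))/\rho\le\tau+\xi$, and admissibility shows that $v_i\ne v(z_i(W))$ implies $\tau\le1+\xi$. The negative term in $\log\omega$ therefore has mean modulus at most

$$\mathbb E_U\Big[(1+2\xi)\frac{(2+\xi)^2}{(1+\tau)^2}\Big]\le\frac C{(1+\tau)^2}.$$

By convexity, the positive term has mean at least $A_0(1+\tau+\mathbb E_U\xi)^{-2}$. So for a large constant $A_0$, we have $\mathbb E_U\log\omega(z_i(W),v_i)\ge0$ for every $i$. Jensen's inequality gives

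$$\mathcal Z\ge\mathsf V(\rho)/\det H . \tag{5.2}$$

*Step 2: the Gaussian coordinates.* Fix $W\in\mathcal U$ and put $\delta_i=\Delta^{\mathsf T}x_i$. Condition on all marks and on $x_i^\perp$ for $i\in I_W$. This fixes the sets $\mathcal V_i$, the weights, both events in $\mathcal Z$, and $\langle\Gamma,\Delta\rangle=-\sum_ir_i\,v_i\cdot\delta_i$.

On $\mathcal G_{W,\mathbf v}$, the $d-O(1)$ rows of $\Gamma^\perp$ are independent Gaussian vectors with covariance at least $(1-Cs^{1/4})nI_K$. Bounding their density by its maximum gives

$$\mathbb P\{|\Gamma^\perp|\le b\mid\cdots\}\le n^C\,\mathsf V(b)\,(2\pi n)^{-Kd/2}e^{Cds^{1/4}}. \tag{5.3}$$

The factor $n^C$ accounts for the $O(1)$ missing dimensions; here we use $b\ge1$. Moreover, $|\Gamma|\le b$ implies $1\le\exp(b|\Delta|-\langle\Gamma,\Delta\rangle)$. The expected integrand of $\mathcal Z$ is thus at most the right side of (5.3) times

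$$e^{b|\Delta|}\,\mathbb E\Big[\mathbf 1_{\mathcal B_W}\prod_if_i\Big],\qquad f_i=\sum_{v\in\mathcal V_i}\omega(z_i,v)\,e^{r_i\,v\cdot\delta_i}. \tag{5.4}$$

*Step 3: one sample.* Write $f=e^\chi+f'$ with $\chi=r\,v(z)\cdot\delta$. Almost surely,

$$0\le f'\le C\kappa^K\big(1+t(z)/\rho\big)^{-2}e^{v_{\max}|r||\delta|},\qquad|r||\delta|\le C\sqrt s\,(\kappa^2+|x^\parallel|^2).$$

Lemma 3.1 gives $\mathbb Ef'+\mathbb Ef'^2\le C\rho$. Outside the event $\{t(z^*)\le|\delta|\}$, which has probability at most $Cs^{1/4}$, we have $\chi=\varepsilon\,v^*\cdot\delta-(v^*\cdot\delta)^2$. The term of $\chi$ linear in $\varepsilon$ has mean zero. A second-order expansion, with Cauchy–Schwarz on the exceptional event, yields

$$\mathbb Ef=1-\tfrac12\langle\Delta,H\Delta\rangle+O(\rho+s^{9/8}). \tag{5.5}$$

Let $I$ be the event that the sample is near. Since $\mathbb P(I)\le Cs^{1/4}$ and $\mathbb E(e^\chi-1)^4\le Cs^2$, we also have $\mathbb E[(f-1)^2;I]\le C(\rho+s^{9/8})$.

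Let $\tilde f$ equal $f$ on $I$ and $\mathbb E[f\mid I^c]$ on $I^c$. The last two estimates, and $\mathbb E[f-1;I^c]=\mathbb E[f-1]-\mathbb E[f-1;I]$, give $\mathbb E(\tilde f-1)^2\le C(\rho+s^{9/8})$. Hence

$$\mathbb E\tilde f^2\le1-\langle\Delta,H\Delta\rangle+C(\rho+s^{9/8}).$$

*Step 4: integration.* By locality and Cauchy–Schwarz,

$$\mathbb E\Big[\mathbf 1_{\mathcal B_W}\prod_if_i\Big]=\mathbb E\Big[\mathbf 1_{\mathcal B_W}\prod_i\tilde f_i\Big]\le\mathbb P(\mathcal B_W)^{1/2}e^{-n\langle\Delta,H\Delta\rangle/2+Cd(\beta+s^{1/8})}.$$

The Gaussian factor integrates over $W$ to at most $C(2\pi/n)^{Kd/2}$. Also $b|\Delta|\le C(1+B)d\sqrt s$, and

$$n^{-Kd}\,\mathsf V(b)=(1+B+C\sqrt s)^{Kd}\,\mathsf V(\rho).$$

Combining these facts with (5.2)–(5.4) proves (5.1). □

## 6. A smoothed field and its volume excess

### 6.1. The field

Let $R$ be a large constant, fixed in Proposition 6.4, and put

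$$\ell=Rs,\qquad\eta=R^{-1/5},\qquad\text{so that }n\ell=Rd .$$

We take $s$ small in terms of $R$, so that in particular $\ell\le s^{9/10}$. Until $R$ is fixed, the constants $c,C$ do not depend on it.

Let $\varphi$ be a smooth, radial, radially nonincreasing probability density supported in the unit ball of $\mathbb R^K$. Let $v^{(\lambda)}$ be the convolution of $v$ with $\lambda^{-K}\varphi(\cdot/\lambda)$. Define

$$h(z,\varepsilon)=\varepsilon\,v^{(\ell\kappa)}(z),\qquad\kappa=1+|\varepsilon| .$$

This function is odd in $\varepsilon$, and its Jacobian in $z$ is symmetric. It equals $\varepsilon v(z)$, and is locally constant in $z$, when $t(z)>\ell\kappa$. Because the smoothing scale grows with the noise,

$$|\nabla_z^mh|\le C\ell^{-m}\qquad(1\le m\le4). \tag{6.1}$$

Writing $h_i=h(z_i(W),\varepsilon_i)$, and similarly for derivatives, set

$$\Psi(W)=nH\Delta-\sum_ix_ih_i^{\mathsf T},\qquad\mathcal Y=\operatorname{vol}\{W\in\mathcal U:|\Psi(W)|\le d\}.$$

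**Lemma 6.1** (Mean volume)**.** $\mathbb E[\mathcal Y\mathbf 1_\Omega]\le n^Ce^{Cds^{1/8}}\,\mathsf V(s)$.

*Proof.* Fix $W\in\mathcal U$. By Lemma 4.1(d), $\Omega$ implies $\sum_ih_ih_i^{\mathsf T}\succeq(1-Cs^{1/4})nI_K$, an event determined by the marks. Given such marks, (5.3) holds for $\Psi^\perp$ with $b=d$. Also $|\Psi|\le d$ implies

$$1\le\exp\Big(d|\Delta|-n\langle\Delta,H\Delta\rangle+\sum_ih_i\cdot\delta_i\Big).$$

By symmetry $\mathbb E[h\cdot\delta]=0$, and $h=\varepsilon v^*$ outside an event of probability at most $Cs^{1/4}$. As in (5.5),

$$\mathbb Ee^{h\cdot\delta}=1+\tfrac12\langle\Delta,H\Delta\rangle+O(s^{9/8}).$$

Integrating over $W$ as in Step 4 above proves the claim. □

### 6.2. The contribution of the kinks

**Lemma 6.2** (Sign)**.** *For $W\in\mathcal U$, $z=W^{\mathsf T}x$ and all $\lambda>0$,*

$$\mathbb E\big[\nabla\operatorname{div}v^{(\lambda)}(z)\cdot\big(v^{(\lambda)}(z)-v(z)\big)\big]\ge\frac c\lambda-C .$$

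*Proof.* The integrand is bounded by $C\lambda^{-2}$, so we may assume that $\lambda$ is small. The ball of radius $\lambda$ around $z$ meets two hyperplanes of $\mathcal A$ with probability at most $C\lambda^2$. That case contributes $O(1)$.

Suppose that the ball meets exactly one hyperplane, with unit normal $\nu$, and let $\lambda u$ be the signed distance from $z$ to it. Since $F$ is continuous, the jump of $v$ across the hyperplane is $\alpha\nu$ for some $\alpha\in\mathbb R$. Let $\varphi_1$ be the one-dimensional marginal of $\varphi$ and $\Phi$ its distribution function. For $u\ne0$ the integrand equals

$$\frac{\alpha^2}{\lambda^2}\,\varphi_1'(u)\big(\Phi(u)-\mathbf 1_{\{u>0\}}\big). \tag{6.2}$$

The last two factors are both nonnegative for $u<0$ and both nonpositive for $u>0$. So (6.2) is nonnegative whatever the sign of the kink, and it has positive integral in $u$ when $\alpha\ne0$.

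Since $F$ is not affine, some facet has $\alpha\ne0$. The density of $z$ is bounded below near a compact piece of the relative interior of that facet. This piece contributes at least $c/\lambda$. □

Define

$$p_i=\ell^2\,\nabla\operatorname{div}h_i,\qquad q_i=h_i-\varepsilon_iv(z_i),\qquad P=\sum_ix_ip_i^{\mathsf T},\qquad Q=\sum_ix_iq_i^{\mathsf T},$$

$$T=\ell\sum_i\operatorname{div}h_i,\qquad S_1=\ell\sum_i\nabla h_i\otimes x_ix_i^{\mathsf T},\qquad S_2=\ell^3\sum_i\nabla^2\operatorname{div}h_i\otimes x_ix_i^{\mathsf T}.$$

These are functions of $W$, and

$$\nabla\Psi=nH-\ell^{-1}S_1,\qquad\nabla T=\ell^{-1}P,\qquad\nabla^2T=\ell^{-2}S_2 . \tag{6.3}$$

Call $W$ *typical* if the following hold, for a constant $c_1>0$ supplied by the next lemma.

(T1) After intersecting the index sets with $I_W$, the conclusion of Lemma 3.2(i) holds for $y=d$ and $\lambda\in\{C_0s,\ell\}$, and that of Lemma 3.2(ii) holds for $\lambda=\ell$.

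(T2) $\|S_1\|,\|S_2\|\le\eta n\ell$ and $|T|\le\eta d$.

(T3) $|P|,|Q|\le C\sqrt R\,d$, $\ |H^{-1}Q-Q|\le Cd$, and $\langle P,Q\rangle\ge c_1Rd^2$.

The summands in (T2) and (T3) vanish unless $t(z_i)\le\ell\kappa_i$. Hence typicality is local at $W$.

**Lemma 6.3.** *There is $c_1>0$ such that, for every large $R$, there is $\gamma(R)>0$ with*

$$\sup_{W\in\mathcal U}\mathbb P\{W\text{ is not typical}\}\le Ce^{-\gamma(R)d}.$$

*Proof.* Condition (T1) follows from Lemma 3.2. For the others we use (3.2) with $\lambda=\ell$.

By symmetry of the noise, the summands of $S_1,S_2,T,P,Q$ are centred. Applying (3.2) on a net to each of the $K^2$ blocks of $S_1$ and $S_2$ gives failure probability at most $C9^de^{-c\eta^2Rd}$. This suffices because $\eta^2R=R^{3/5}$. The bound on $T$ fails with probability at most $2e^{-c\eta^2d/R}$.

Lemma 6.2 gives

$$\mathbb E[p\cdot q]\ge\ell^2\,\mathbb E\Big[\varepsilon^2\Big(\frac c{\ell\kappa}-C\Big)\Big]\ge c\ell .$$

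By (3.2), outside an event of probability $Ce^{-cd/R}$, the marks satisfy

$$|P^\parallel|,|Q^\parallel|\le d,\qquad\sum_i(|p_i|^2+|q_i|^2)\le CRd,\qquad\sum_ip_i\cdot q_i\ge cRd .$$

Given such marks, $\langle P^\perp,Q^\perp\rangle$ is a sum of $d-O(1)$ i.i.d. variables with mean $\sum_ip_i\cdot q_i$ and sub-exponential norm at most $CRd$. It is therefore likely at least $cRd^2$. In the same way, it is likely that $|P^\perp|^2+|Q^\perp|^2\le CRd^2$. Since $HQ^\perp=Q^\perp$, condition (T3) follows for large $R$. □

### 6.3. The excess

**Proposition 6.4** (Volume excess)**.** *Let $R$ be a sufficiently large constant. Suppose that $\Omega$ holds and that*

$$\max_i\big||x_i|^2/d-1\big|\le R^{-2}. \tag{6.4}$$

*If $(W_0,\mathbf v)$ is a $(1,1)$-pattern and some typical $W$ satisfies $|H(W-W_0)|\le s$, then*

$$\mathcal Y\ge c\,e^{c_1d/(4R)}\,\mathsf V(s). \tag{6.5}$$

*Proof.* Throughout, $P$ and $Q$ are evaluated at $W$.

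*Step 1: the value of $\Psi$.* By Lemma 4.1(c) and the bound $|\Gamma(W_0,\mathbf v)|\le d$, we have $|nH\Delta-\Xi(\mathbf v)|\le Cd$. The indices with $v_i\ne v(z_i(W))$ lie in $E=\mathcal C_{C_0s}(W,W_0-W)$. By (T1) and (4.3), $N(E)\le Cd$. Replacing $v_i$ by $v(z_i(W))$ therefore changes $\Xi$ by at most $Cd$. Thus

$$|\Psi(W)+Q|\le Cd . \tag{6.6}$$

*Step 2: derivatives near $W$.* Let $|U|\le\eta^2\ell=R^{3/5}s$. Only indices in $\mathcal C_\ell(W,U)$ contribute to $S_m(W+U)-S_m(W)$. By (T1) and (4.3),

$$N(\mathcal C_\ell(W,U))\le Cn\ell . \tag{6.7}$$

If $|U^{\mathsf T}x_i|\le\eta\ell$, the coefficient of $x_ix_i^{\mathsf T}$ changes by at most $C\eta$, by (6.1). The remaining indices have bounded coefficients, and form a set with $N\le C\eta n\ell+Cd\le C\eta n\ell$. With (T2), this gives

$$\|S_m(W+U)\|\le C\eta n\ell\qquad(m=1,2). \tag{6.8}$$

*Step 3: inversion.* Let $|\xi|\le d$. By (6.3) and (6.8), for large $R$ the map

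$$U\mapsto U-(nH)^{-1}\big(\Psi(W+U)-\xi\big)$$

is $\frac12$-Lipschitz on the ball of radius $R^{3/5}s$. By (6.6) and (T3), its value at zero has norm at most $C\sqrt R\,s$. It therefore maps the ball into itself, and $\Psi(W+U)=\xi$ has exactly one solution there. This solution satisfies $W+U\in\mathcal U$ and $|U|\le C\sqrt R\,s$. Using (6.6), (6.8) and (T3) once more,

$$|nU-Q|\le Cd+C\eta\sqrt R\,d\le C\eta\sqrt R\,d . \tag{6.9}$$

*Step 4: the Jacobian.* At such a solution, Taylor's formula, (T2), (T3), (6.8) and (6.9) give

$$T(W+U)\ge-\eta d+\frac{\langle P,Q\rangle-C\eta Rd^2}{n\ell}-\frac{C\eta n}\ell|U|^2\ge(c_1-C\eta)d\ge\frac{c_1d}2 .$$

By (6.4) and (6.7),

$$\operatorname{tr}S_1(W+U)=\ell\sum_i|x_i|^2\operatorname{div}h_i\ge d\,T(W+U)-\frac{Cd^2}R\ge\frac{c_1d^2}4 .$$

The operator $\nabla\Psi(W+U)$ is symmetric and positive definite. Concavity of $\log\det$, the bounded rank of $H-I$, and (6.8) yield

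$$\log\det\nabla\Psi(W+U)\le\log\det(nH)-\frac{\operatorname{tr}(H^{-1}S_1(W+U))}{n\ell}\le Kd\log n-\frac{c_1d}{4R}+C .$$

So $\Psi$ maps a subset of $\mathcal U$ bijectively onto the ball of radius $d$, with Jacobian at most $Cn^{Kd}e^{-c_1d/(4R)}$. The change of variables formula gives (6.5). □

**Corollary 6.5.** *There is a constant $\beta\in(0,1)$ such that it is likely that no $(\beta,\beta)$-pattern exists.*

*Proof.* Fix $R$ as in Lemma 6.3 and Proposition 6.4. The event (6.4) is likely when $d^{-1}\log n$ is small. By Lemma 6.1 and Markov's inequality, the probability that $\Omega$ and (6.5) both hold is at most

$$n^C\exp\big(Cds^{1/8}-c_1d/(4R)\big).$$

Hence it is likely that, for every $(\beta,\beta)$-pattern $(W_0,\mathbf v)$, no $W$ with $|H(W-W_0)|\le\beta s$ is typical. By Proposition 5.1 and Lemma 6.3, the probability that $\Omega$ holds and a pattern with this property exists is at most

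$$n^C\exp\big(Cd(\beta+s^{1/8})-\gamma(R)d/2\big).$$

Choose $\beta$ small in terms of $\gamma(R)$, and then take $s$ and $d^{-1}\log n$ small. □

## 7. Fractional gates and the gradient gap

For $v\in\operatorname{conv}\mathcal V$, let $\operatorname{var}(v)$ be the least value of $\mathbb E|V-v|^2$ over $\mathcal V$-valued random vectors $V$ with mean $v$. It vanishes exactly on $\mathcal V$.

**Proposition 7.1** (Fractional gates)**.** *There is $c_2>0$ such that the following is likely. Let $(W,\mathbf v)$ be $c_2s$-admissible, with $|\Delta|\le r_0$, all $v_i\in\operatorname{conv}\mathcal V$, and $|\Gamma(W,\mathbf v)|\le c_2d$. Put $Z=\{i:t(z_i(W))\le c_2s\}$. Then*

$$\|X_Z\|^2+\sum_{i\in Z}(1+r_i^2)\le Cd, \tag{7.1}$$

$$\sum_{i\in Z}\min\{1,r_i^2\operatorname{var}(v_i)\}\ge c_2d . \tag{7.2}$$

*Proof.* Take $c_2\le\beta$. On $\Omega$ we have $|\Delta|\le C_1\sqrt s$, so the differences $e_i=r_i-\varepsilon_i$ satisfy $\sum_Ze_i^2\le Cs\|X_Z\|^2$.

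Replace the $v_i$ with $i\in Z$ by independent random vectors $\tilde v_i\in\mathcal V_i$ of mean $v_i$. Averaging over this randomness only,

$$\mathbb E|\Gamma(W,\tilde{\mathbf v})|^2\le c_2^2d^2+2d\sum_{i\in Z}r_i^2\,\mathbb E|\tilde v_i-v_i|^2 . \tag{7.3}$$

Rounding each coordinate at random to a neighbouring multiple of $1/\kappa_i$ gives

$$r_i^2\,\mathbb E|\tilde v_i-v_i|^2\le Kr_i^2/\kappa_i^2\le C(1+e_i^2). \tag{7.4}$$

Suppose that $Ad\le N(Z)<2Ad$, where $A$ is a large power of two. By (7.3) and (7.4), some rounding is a $(1,C\sqrt A)$-pattern. If $|H(W'-W)|\le s$, then $Z\subset\mathcal C_{C_0s}(W',W-W')$. By (4.3), the local event

$$\mathcal B_{W'}=\big\{N(\mathcal C_{C_0s}(W',U)\cap I_{W'})\ge Ad/2\ \text{ for some }|U|\le C_0s\big\}$$

then occurs for every such $W'$. For fixed $W'$ it has probability at most $Ce^{-cAd}$, by Lemma 3.2(i). Proposition 5.1 bounds the probability of this situation by $n^Ce^{d(C\sqrt A-cA)}$. Summing over all powers of two above a large constant shows that it is likely that $N(Z)\le Cd$ for all our pairs. This implies (7.1).

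Now suppose that (7.2) fails. If $r_i^2\operatorname{var}(v_i)<1$, use an optimal $\mathcal V$-valued rounding. Otherwise use the lattice rounding. Since $\sum_Ze_i^2\le Csd$, the right side of (7.3) is at most $C(c_2+s)d^2$. This is less than $\beta^4d^2$ when $c_2$ and $s$ are small. Some rounding is then a $(\beta,\beta)$-pattern, contrary to Corollary 6.5. □

*Proof of Theorem 2.1(1)–(3).* If all $v_i\in\mathcal V$, the left side of (7.2) is zero. So every one-sided gradient in $\mathcal O$ has norm greater than $c_2s$. The loss is quadratic on each chamber of a finite hyperplane arrangement. Wherever it is differentiable, its gradient is the limit of the gradients from any adjacent chamber, and is thus a one-sided gradient. This proves the lower bounds in (1), and the nondifferentiability at local minima.

At a point with $|\Delta|=r_0$, the derivative of $L$ in the direction $-\Delta$ equals $-\langle g,\Delta\rangle$ for some one-sided gradient $g$. It is negative by Lemma 4.1(b). Hence the minimum of $L$ over the closed ball is attained in $\mathcal O$. By the same lemma, it is attained within $C_1\sqrt s$ of $W_*$.

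At a critical point, $\operatorname{var}(v_i)=0$ unless $z_i\in\Sigma$. So (7.2) gives the lower bound in (2.5), and (7.1) gives the upper bound. Approach a critical point through an adjacent chamber. The limiting gradient is $n^{-1}\Gamma(W,\mathbf v')$, where $\mathbf v'$ differs from the critical choice $\mathbf v$ only on $Z$. Its norm is at most

$$\frac Cn\,\|X_Z\|\Big(\sum_{i\in Z}r_i^2\Big)^{1/2}\le Cs .$$

This completes (1) and (2).

Finally, a sequence as in (3) makes a step of length at least $c_2s\inf_m\alpha_m$ whenever it is in $\mathcal O$. It cannot converge to a point of this open set. □

## 8. ReLU gates and the atom at infinity

The samples at a smoothed kink contribute rank-one terms of both signs, selected by the data. We first rule out cancellation among them.

**Lemma 8.1.** *For all $c_3,C_3>0$ there is $c_4>0$ such that the following is likely. Let $w\in[-n,n]^n$ have at most $C_3d$ nonzero entries, and at least $c_3d$ entries of modulus at least one. Then $\sum_iw_ix_ix_i^{\mathsf T}$ has at least $c_4d$ eigenvalues of modulus at least $d/64$.*

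*Proof.* Round $w$ away from zero to the grid $n^{-2}\mathbb Z^n$. On $\Omega$ this changes the matrix by at most $2$ in norm. There are at most $n^{Cd}$ resulting vectors. Fix one. After a change of sign, it has $m=\lfloor d\min(c_3/2,1/16)\rfloor$ entries that are at least one. Let $Y\in\mathbb R^{d\times m}$ contain the corresponding samples, and let $\Lambda\succeq I$ be the diagonal matrix of these entries.

Condition on all class labels and on the other samples. Let $p$ be the conditional probability that fewer than $m/8$ eigenvalues have modulus at least $d/32$. Take a conditionally independent copy $Y'$ of $Y$. By Weyl's inequalities, with probability at least $p^2$ the matrix $Y\Lambda Y^{\mathsf T}-Y'\Lambda Y'^{\mathsf T}$ has at most $m/4$ eigenvalues of modulus at least $d/16$.

Compress this matrix to the orthogonal complement of the means and of the columns of $Y'$. That space has dimension $d'\ge3d/4$. The compression dominates $\tilde Y\tilde Y^{\mathsf T}$, where $\tilde Y$ is a standard Gaussian $d'\times m$ matrix. By interlacing, at least $3m/4$ singular values of $\tilde Y$ are then below $\sqrt d/4$.

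The matrices whose least singular value is at least $\sqrt d/2$ have Gaussian measure at least $1/2$. By Mirsky's inequality, $\tilde Y$ is at Frobenius distance at least $c\sqrt{md}$ from all of them. Gaussian concentration gives $p^2\le e^{-cmd}$. The union bound succeeds because $d^{-1}\log n$ is small. □

*Proof of Theorem 2.1(4).* We return to the coordinates (2.3), in which Proposition 7.1 holds with other constants. Let $F_\varsigma$ be the smoothed link, $\tilde r_i=y_i-F_\varsigma(z_i)$ and $v_i=\nabla F_\varsigma(z_i)$. The pair $(W,\mathbf v)$ is $\varsigma$-admissible, all $v_i\in\operatorname{conv}\mathcal V$, and $|\tilde r_i-r_i|\le C\varsigma$. Hence, on $\Omega$,

$$|n\nabla L_\varsigma(W)-\Gamma(W,\mathbf v)|\le Cn\varsigma .$$

For $\varsigma\le cs$, Lemma 4.1(b) gives a local minimum as in Section 7. Moreover, Proposition 7.1 applies at every critical point of $L_\varsigma$ in $\mathcal O$.

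Put $\psi_{ij}=\psi((z_{ij}-b_j)/\varsigma)$. Then

$$\nabla^2L_\varsigma=\frac1n\sum_iv_iv_i^{\mathsf T}\otimes x_ix_i^{\mathsf T}-\frac1{n\varsigma}\bigoplus_{j=1}^Ka_j\sum_i\tilde r_i\psi_{ij}\,x_ix_i^{\mathsf T}, \tag{8.1}$$

and the first term has norm at most $C$.

Monotonicity of $\psi$ gives $\int_{|u|}^\infty\psi\le\psi(u)$. Rounding each smoothed gate independently to $0$ or $1$ therefore shows that $\operatorname{var}(v_i)\le C\max_j\psi_{ij}$. For a constant $\epsilon>0$, the indices with $|r_i|\max_j\psi_{ij}<\epsilon$ contribute at most $C\epsilon\sum_Z|r_i|\le C\epsilon d$ to (7.2). Fix $\epsilon$ small. Then, for some $j$, at least $cd$ indices satisfy $|r_i|\psi_{ij}\ge\epsilon$, and hence $|\tilde r_i|\psi_{ij}\ge\epsilon/2$.

By (7.1), Lemma 8.1 applies to $w_i=2\tilde r_i\psi_{ij}/\epsilon$. So the second term of (8.1) has at least $cd$ eigenvalues of modulus at least $cs/\varsigma$. When $\varsigma/s$ is below a small constant, Weyl's inequality absorbs the first term. □

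**Corollary 8.2** (Atom at infinity)**.** *Let $F$ have the form* (2.3)*. Let $n/d\to\phi\in(C,\infty)$ and $\varsigma=\varsigma_d\to0$.*

(i) *At deterministic parameters $W_d\in\mathcal O$, the fraction of eigenvalues of $\nabla^2L_\varsigma(W_d)$ outside $[0,C]$ tends to zero in probability.*

(ii) *With probability tending to one, at every local minimum of $L_\varsigma$ in $\mathcal O$, a fraction at least $c/K$ of the eigenvalues exceeds $c/(2\phi\varsigma_d)$, which tends to infinity.*

*Proof.* At a deterministic parameter, the second term of (8.1) has expected rank at most $Cn\varsigma=o(d)$. On $\Omega$, the first term has spectrum in $[0,C]$. Interlacing gives (i). At a local minimum the Hessian is positive semidefinite, so (ii) follows from Theorem 2.1(4). □

## 9. Examples and the role of the noise

**9.1. One ReLU unit.** For $F=\sigma$, the Hessian at a parameter $w$ with no sample on the kink is $n^{-1}\sum_i\mathbf 1_{\{w^{\mathsf T}x_i>0\}}x_ix_i^{\mathsf T}$, the matrix of [14, Section 11]. On the event of Theorem 2.1, no critical point in $\mathcal O$ is such a parameter.

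**9.2. Other links.** Assertions (1)–(3) apply to real phase retrieval with $F(z)=|z|$, to max-affine regression with fixed intercepts, and to any non-affine function computed by fixed ReLU layers above the first linear map. If all $b_j=0$ in (2.3), the bound (2.5) also holds at Clarke stationary points near the teacher when the output weights are trained. Indeed, homogeneity absorbs them into the columns of $W$ without changing which samples lie on kinks.

**9.3. The noise.** Without noise, $W_*$ is almost surely a differentiable minimizer. Some condition on the signs of the noise is also needed. If $F=\sigma$ and all labels are nonnegative, then $L$ is the sum of a $C^1$ function and a concave function, so it is differentiable at each of its local minima. In our proof, centring makes the exponential rate in (5.1) arbitrarily small. The excess in (6.5) comes from (6.2), which is quadratic in the jump and so is not cancelled by kinks of opposite signs.

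## AI disclosure

This note was written by an AI system and has not been peer reviewed.
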